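\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\SFF}{\mathit{I\!I}}
\DeclareMathOperator*{\argmin}{argmin}

\title{A universal isometric preconditioner for\\ Riemannian approximation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The condition number of finding a nearest point on a submanifold depends on how the submanifold is embedded. We ask how far it can be lowered without changing the Riemannian metric. We construct one smooth injective isometric immersion $\Psi:\R^n\to\R^{2n+3}$ that serves all compact connected submanifolds of $\R^n$ not contained in a hyperplane. When such a manifold is re-embedded by $x\mapsto\Psi(\lambda x)/\lambda$, the supremum of the condition number over all ambient inputs and all global minimizers tends to $1$ at a polynomial rate as $\lambda\to\infty$. For $n\ge3$, no map into $\R^{2n-1}$ has this property. It follows that every compact Riemannian manifold without boundary has a smooth isometric embedding in a Euclidean space for which no nearest point is ill-posed.
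\end{abstract}

\section{Introduction}
Let $\I\subset\R^n$ be a compact submanifold, thought of as the set of exact inputs of an inverse problem. Throughout, submanifolds are smooth, embedded, of positive dimension and without boundary. A measurement is a point $a\in\R^n$, called an \emph{ambient input}, and it is fitted to $\I$ by solving the approximation problem
\begin{equation}\tag{AP}\label{AP}
\argmin_{x\in\I}\ \tfrac12\|x-a\|^2 .
\end{equation}
Breiding and Vannieuwenhoven \cite{BV} showed that the sensitivity of the fitted solution is governed by two linear maps. The first comes from the exact inverse problem and involves only the Riemannian metric of $\I$. The second comes from \eqref{AP} and involves the curvature of $\I$ in $\R^n$. They point out that it changes with the embedding.

This suggests a question. \emph{How small can the second factor be made by changing the embedding while keeping the metric?} By the Gauss equation, a curved metric forces every isometric embedding to be curved. One might therefore expect it to force ill-conditioned instances of \eqref{AP} as well. We show that it does not, and that the new embedding can be chosen with almost no knowledge of $\I$.

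\subsection{The condition number}
Let $x$ be a critical point of the objective in \eqref{AP}, so that $\eta=a-x$ is normal to $\I$. Let $S_\eta$ be the Weingarten map. By \cite[Theorem 4.3]{BV}, the condition number of $x$ with respect to $a$ is
\begin{equation}\tag{H}\label{H}
\kappa(a,x)=\|H_\eta^{-1}\|,\qquad H_\eta=\mathbf 1-S_\eta .
\end{equation}
Here $H_\eta$ is the Riemannian Hessian of the objective. If it is singular, then $\kappa(a,x)=\infty$ and the pair $(a,x)$ is \emph{ill-posed}. We study the worst case over global minimizers,
\[
\kappa^\star(\I):=\sup\{\kappa(a,x)\mid a\in\R^n,\ x\text{ is a point of }\I\text{ nearest to }a\}.
\]
Inputs with several nearest points are included, and so are inputs far from $\I$. The number $\kappa^\star(\I)$ is invariant under rigid motions and dilations, and it always exceeds $1$; see Proposition~\ref{prop_reach}. The analogous supremum over local minimizers is always infinite, because $a$ may approach a first focal point along a normal line.

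\subsection{Preconditioning by bending}
A \emph{bending} is a smooth injective map $\Psi:\R^n\to\R^N$ whose derivative preserves lengths. For $\lambda>0$ the map
\[
\Psi_\lambda(x):=\Psi(\lambda x)/\lambda
\]
is again a bending. It restricts to an isometric embedding of each compact submanifold of $\R^n$, so it leaves the condition of every exact inverse problem unchanged.

\begin{definition}\label{def_universal}
A bending $\Psi$ is a \emph{universal preconditioner} if
\[
\lim_{\lambda\to\infty}\kappa^\star(\Psi_\lambda(\I))=1
\]
for every compact connected submanifold $\I\subset\R^n$ that is not contained in a hyperplane.
\end{definition}

\subsection{Related work}
Ill-posed critical points of \eqref{AP} correspond to the focal set, whose algebraic version is the Euclidean distance discriminant \cite{DHOST}. Ill-posed global minimizers are common too. Every smooth simple closed plane curve is supported from inside by one of its osculating circles \cite{PZ}, so it has $\kappa^\star=\infty$. The same holds for every compact submanifold whose reach is not attained at a bottleneck, by \cite[Theorem 3.4]{Aamari} and Proposition~\ref{prop_reach}. For generic submanifolds, Arnal, Cohen-Steiner and Divol \cite{ACD} prove nondegeneracy at those inputs that are critical points of the distance function to the manifold.

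The closest earlier result is Weinstein's \cite{Weinstein}: a compact manifold of dimension at least three carries a metric for which the cut locus and the conjugate locus of some point are disjoint in its tangent space. Bhowmick \cite{Bhowmick} reports an extension from points to submanifolds. In these results the metric is the object being chosen. In our problem both the metric of the submanifold and the flat ambient metric are prescribed. From Weinstein we take the idea that a dense object of bounded curvature cuts off normal geodesics before they focus.

The second idea we borrow is to dilate a manifold and wrap it around a flat torus, which confines it to a ball while keeping its curvature bounded. Gromov \cite{Gromov} uses this to construct isometric immersions with controlled curvature. A fixed torus is not dense in a ball, however. Our main task is to move the torus through a ball without distorting the metric and without creating double points.

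\subsection{Main contributions}
Theorem~\ref{thm_main} gives a universal preconditioner $\Psi:\R^n\to\R^N$ whenever $n\ge2$ and $N\ge2n+3$. For each $\I$ as in Definition~\ref{def_universal}, each $0<\beta<1/(N-1)$ and all sufficiently large $\lambda$, it satisfies
\begin{equation}\label{eq_main}
\kappa(a,x)\le\frac{1}{1-\lambda^{-\beta}+\frac{\lambda}{2}\|a-x\|}
\end{equation}
for every $a\in\R^N$ and every point $x\in\Psi_\lambda(\I)$ nearest to $a$. Thus curvature amplifies infinitesimal errors by at most $1+O(\lambda^{-\beta})$, and it damps them once $\|a-x\|>2\lambda^{-1-\beta}$.

Theorem~\ref{thm_lower} shows that doubling the dimension is necessary: for $n\ge3$ there is no universal preconditioner with $N\le2n-1$. The least possible $N$ is then one of the four numbers $2n,\dots,2n+3$. We do not determine which.

\subsection{Condition versus robustness}
Re-embedding preserves the exact problem, but it changes the space in which noise occurs. Moreover, \eqref{eq_main} is a statement about the first-order motion of each minimizer. A finite perturbation of $a$ can still make the global minimizer jump. This cost is unavoidable: for a metric that is not flat, Proposition~\ref{prop_reach} shows that $\kappa^\star\to1$ forces the reach to tend to zero. Our results describe what the metric does and does not impose on the condition number. We do not propose them as a numerical method.

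\subsection{Outline}
Section~\ref{sec_prelim} fixes notation. Section~\ref{sec_dense} bounds the condition number of a submanifold that is nearly dense in a ball, and Section~\ref{sec_universal} constructs a bending that produces such submanifolds. Lower bounds are given in Section~\ref{sec_lower}, and consequences for inverse problems in Section~\ref{sec_consequences}. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec_prelim}
We write $B_R$ for the closed ball of radius $R$ about the origin. A set $X$ is \emph{$\rho$-dense} in $B_R$ if every point of $B_R$ is within distance $\rho$ of $X$. For a symmetric operator $H$, the notation $H\succeq c$ means that all eigenvalues are at least $c$.

Let $\SFF$ be the second fundamental form of a submanifold. If $\gamma$ is a unit-speed geodesic with $\gamma(0)=x$ and $\gamma'(0)=v$, then $\gamma''(0)=\SFF(v,v)$ and
\begin{equation}\label{eq_hess}
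\langle H_\eta v,v\rangle=1-\langle\gamma''(0),\eta\rangle .
\end{equation}
At a nearest point $H_\eta\succeq0$, so $\kappa(a,x)$ is the reciprocal of the least eigenvalue of $H_\eta$. Dilating the submanifold and the input by the same factor does not change $H_\eta$.

The \emph{reach} $\tau>0$ of a compact submanifold is the largest number such that all points at distance less than $\tau$ have a unique nearest point. If $\eta$ is normal at $x$ and $\|\eta\|<\tau$, then $x$ is nearest to $x+\eta$ \cite[Theorem 4.8]{Federer}.

Finally, $G$ is the group of orientation-preserving rigid motions of $\R^N$, and $\mathrm t_u\in G$ is the translation by $u$.

\section{The condition number of dense submanifolds}\label{sec_dense}
Suppose that a submanifold of bounded curvature nearly fills a ball. Inputs inside the ball have small residuals, so curvature hardly affects them. Inputs well outside the ball see only points near the boundary sphere, where the submanifold must curve away from them. The following estimate is proved in Appendix~\ref{app_dense}.

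\begin{proposition}[Dense submanifolds]\label{prop_dense}
Let $\X\subset B_1$ be a compact submanifold whose unit-speed geodesics satisfy $\|\gamma''\|\le C$ and $\|\gamma'''\|\le C$, where $C\ge1$. Suppose that $\X$ is $\rho$-dense in $B_1$, with $0<\rho\le(4C+8)^{-3}$. If $x\in\X$ is nearest to $a$ and $\eta=a-x$, then
\[
H_\eta\succeq1-96C^3\rho+\tfrac12\|\eta\| .
\]
\end{proposition}

The ball that contains $\X$ has to be the same as the ball that $\X$ fills. The construction below is arranged to achieve this.

\section{A universal preconditioner}\label{sec_universal}
Fix $n\ge2$ and $N\ge2n+3$. Proofs that are not given in this section are in Appendix~\ref{app_universal}.

\subsection{Moving a flat torus}
Choose an orthogonal decomposition
\[
\R^N=E_1\oplus\dots\oplus E_n\oplus F,\qquad\dim E_i=2,\quad\dim F\ge3,
\]
and put $E=F^\perp$. Let $\T\subset E$ be the product of the unit circles of the planes $E_i$. Its points have norm $\sqrt n$. The angular coordinates give a local isometry $\chi:\R^n\to\T$ with period lattice $2\pi\Z^n$.

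A \emph{tilt} is a skew-symmetric matrix $\Omega=A-A^T$, where $A$ maps one plane $E_i$ isometrically into $F$ and vanishes on $E_i^\perp$. For $v\in F$ we have $\Omega v=0$ if and only if $v\perp A(E_i)$.

A \emph{motion} is a smooth curve $g(t):y\mapsto O(t)y+z(t)$ in $G$ such that, at each time,
\[
O^T\dot z=v\in F\setminus\{0\},\qquad O^T\dot O=b\,\Omega,\qquad b\,\Omega v=0
\]
for some $b\in\R$ and some tilt $\Omega$. We call $(v,b\Omega)$ the \emph{control} and $\nu=(\|v\|^2+b^2)^{1/2}$ the \emph{speed}. A motion is determined by its control and its value at one time. Its \emph{sweep} is the map $\Phi(t,q)=g(t)q$, where $q\in\T$.

\begin{lemma}\label{lem_flat}
The sweep of a motion induces the flat metric $\nu(t)^2dt^2+dq^2$.
\end{lemma}
\begin{proof}
Each map $\Phi(t,\cdot)$ is the restriction of a rigid motion. If $q_i$ is the component of $q$ in $E_i$, then $O^T\partial_t\Phi=v+bAq_i$. This vector lies in $F$, so it is normal to $\T$. Its two summands are orthogonal, so it has length $\nu$ for every $q$.
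\end{proof}

We use three kinds of unit-speed controls, in which $v,v'\in F$ are constant unit vectors.
\begin{itemize}
\item A \emph{run} has the constant control $(v,0)$.
\item A \emph{turn} has control $(\cos\phi(t)\,v+\sin\phi(t)\,v',0)$, where $v\perp v'$. The angle $\phi$ rises from $0$ to $\pi/2$ and is constant near both ends.
\item A \emph{twist} has control $(\sqrt{1-b(t)^2}\,v,\ b(t)\Omega)$, where $\Omega$ is a constant tilt with $\Omega v=0$. The function $b$ vanishes near both ends and satisfies $|b|<1$.
\end{itemize}
A \emph{route} is a motion in which runs alternate with single turns or twists, with finitely many pieces in each bounded time interval. Fix a unit vector $v_0\in F$. A \emph{tour} is a route on a compact interval $[t_0,t_1]$ that begins and ends with a run in direction $v_0$. Its \emph{displacement} is $g(t_0)^{-1}g(t_1)$. Concatenating the controls of two tours gives a tour, and the displacements multiply.

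\begin{lemma}[Steering]\label{lem_steer}
For each compact set $K\subset G$ there is a constant $T_0$ with the following property. Every element of $K$ is the displacement of a tour of duration at most $T_0$ whose control has $C^2$ norm at most $T_0$.
\end{lemma}

\subsection{Filling a ball}
The first coordinate of $\R^n$ will play the role of time, and the other coordinates will be wrapped around $\T$. A given submanifold may occupy only a few points of the torus at each time, and we do not know which ones. We therefore need a route that is dense along many curves at once.

\begin{lemma}[Filling]\label{lem_fill}
There are $R,T>0$ and a route on $\R$, made of tours of duration $T$, whose sweep $\Phi$ has the following properties.
\begin{enumerate}
\item[(i)] $\|\Phi\|<R$, and the derivatives of $\Phi$ up to order three are bounded.
\item[(ii)] Let $k\ge1$ be an integer and let $\beta,\mu$ be rational with $0<(N-1)\beta<\mu<1$. For $J\in\Z$ put $W_J=[JT,(J+\lceil|J|^\mu\rceil)T]$. If $|J|$ is sufficiently large, then the set
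\[
\{\Phi(t,\chi(p(t)))\mid t\in W_J\}
\]
is $4|J|^{-\beta}$-dense in $B_R$ for every polynomial $p:\R\to\R^n$ of degree less than $k$ with $\|p\|\le J^2$ on $W_J$.
\end{enumerate}
\end{lemma}

This sweep has double points. They can be removed while keeping the metric flat.

\begin{lemma}[General position]\label{lem_injective}
Let $\Phi$ be as in Lemma~\ref{lem_fill}. There is a smooth injective map $\Phi^*:\R\times\T\to\R^N$ with $\|\Phi^*\|<R$ that induces a metric of the form $\nu(t)^2dt^2+dq^2$. It can be chosen so that $\Phi^*-\Phi$ and its derivatives up to order three have norm at most $\frac12e^{-|t|}$ at $(t,q)$.
\end{lemma}

\subsection{The bending}
Let $\Lambda:\R^{n-1}\to\R^n$ be a linear isometry onto a hyperplane whose normal vector has rationally independent entries. This hyperplane meets $2\pi\Z^n$ only in $0$, so $\chi\circ\Lambda$ is injective. Since $|\nu-1|\le\frac12$, the function $\sigma(t)=\int_0^t\nu$ is a diffeomorphism of $\R$. Define
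\begin{equation}\label{eq_Psi}
\widetilde\Psi(\sigma(t),x'):=\Phi^*(t,\chi(\Lambda x')),\qquad\Psi(x):=\widetilde\Psi(Rx)/R ,
\end{equation}
where $t\in\R$, $x'\in\R^{n-1}$ and $x\in\R^n$. By Lemma~\ref{lem_injective}, $\Psi$ is a bending with image in $B_1$.

\begin{theorem}[Universal preconditioner]\label{thm_main}
Let $n\ge2$ and $N\ge2n+3$, and let $\Psi:\R^n\to\R^N$ be the bending \eqref{eq_Psi}. Let $\I\subset\R^n$ be a compact submanifold on which the first coordinate is not locally constant, and let $0<\beta<1/(N-1)$. There is a $\lambda_0$ such that \eqref{eq_main} holds for all $\lambda\ge\lambda_0$, all $a\in\R^N$, and all points $x\in\Psi_\lambda(\I)$ nearest to $a$. In particular, $\Psi$ is a universal preconditioner.
\end{theorem}

Every compact submanifold satisfies the hypothesis after a permutation of the coordinates.

\section{Lower bounds}\label{sec_lower}
The three results of this section are proved in Appendix~\ref{app_lower}. The first shows that the dimension in Theorem~\ref{thm_main} is within three of the optimum.

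\begin{theorem}[Doubling is necessary]\label{thm_lower}
Let $n\ge3$ and $N\le2n-1$. For every bending $\Psi:\R^n\to\R^N$ there is a smooth simple closed curve $\I\subset\R^n$, not contained in a hyperplane, such that $\kappa^\star(\Psi_\lambda(\I))=\infty$ for all $\lambda>0$.
\end{theorem}

The other two apply to all isometric embeddings, whether or not they come from a bending. In low codimension, the metric limits how strongly errors can be damped. This follows from a classical argument of Otsuki \cite{Otsuki}.

\begin{proposition}\label{prop_otsuki}
Let $\I\subset\R^N$ be a compact submanifold of dimension $m$, where $N\le2m-1$. Suppose its sectional curvatures are at most $K$, where $K\ge0$. If $x\in\I$ is nearest to $a$, then
\[
\kappa(a,x)\ge\frac1{1+\sqrt K\,\|a-x\|}.
\]
\end{proposition}

For a hypersurface of $\R^n$, the estimate \eqref{eq_main} for large $\lambda$ therefore requires $N\ge2n-2$, even if the embeddings are tailored to the hypersurface. We do not know how many dimensions tailored embeddings need for the weaker conclusion $\kappa^\star\to1$.

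In every codimension, a small value of $\kappa^\star$ is paid for with a small reach.

\begin{proposition}\label{prop_reach}
Let $\I$ be a compact submanifold with reach $\tau$, and let $c$ be the maximum of $\|\SFF(v,v)\|$ over its unit tangent vectors. Then
\[
0<c\,\tau\le1-\frac1{\kappa^\star(\I)} .
\]
Moreover, $c\ge\sqrt{|K|/2}$ for every sectional curvature $K$ of $\I$.
\end{proposition}

\section{Consequences for inverse problems}\label{sec_consequences}
We first state the main result for abstract manifolds.

\begin{corollary}\label{cor_nash}
Let $\I$ be a compact smooth Riemannian manifold without boundary, of dimension $m\ge1$, and let $\epsilon>0$. There is a smooth isometric embedding $f:\I\to\R^{m^2+5m+13}$ with $\kappa^\star(f(\I))\le1+\epsilon$. In particular, no minimizing normal segment of $f(\I)$ ends at a point that is focal along that segment.
\end{corollary}
\begin{proof}
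By Nash's theorem \cite{Nash} with G\"unther's dimension bound \cite{Gunther}, $\I$ has a smooth isometric embedding in $\R^n$ for $n=m(m+5)/2+5$. Permute the coordinates if necessary and apply Theorem~\ref{thm_main} with $N=2n+3$. A normal vector $\eta$ is focal exactly when $H_\eta$ is singular.
\end{proof}

Now let $\mathcal O$ be an output manifold and let $\Sol\subset\I\times\mathcal O$ be a solution manifold satisfying \cite[Assumption 1]{BV}. Its points are the pairs $(x,y)$ in which $y$ solves the exact problem with input $x$. Write $\kappa[\Sol](x,y)$ for the condition number of the exact problem, and $\kappa_{\mathrm{LS}}[\Sol](a,x,y)$ for that of the output $y$ in the least-squares problem $\min_{(x,y)\in\Sol}\frac12\|x-a\|^2$. By \cite[Corollary 6.4]{BV},
\begin{equation}\label{eq_product}
\kappa_{\mathrm{LS}}[\Sol](a,x,y)\le\kappa[\Sol](x,y)\,\|H_{a-x}^{-1}\| .
\end{equation}

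\begin{corollary}
Let $\Psi$, $\I$, $\beta$ and $\lambda\ge\lambda_0$ be as in Theorem~\ref{thm_main}. For a solution manifold $\Sol$ over $\I$, put $\Sol_\lambda=\{(\Psi_\lambda(x),y)\mid(x,y)\in\Sol\}$. For every $a\in\R^N$, every global minimizer $(\Psi_\lambda(x),y)$ of the least-squares problem on $\Sol_\lambda$ satisfies
\[
\kappa_{\mathrm{LS}}[\Sol_\lambda](a,\Psi_\lambda(x),y)\le\frac{\kappa[\Sol](x,y)}{1-\lambda^{-\beta}+\frac\lambda2\|a-\Psi_\lambda(x)\|}.
\]
\end{corollary}
\begin{proof}
Since $\Psi_\lambda$ is isometric, $\kappa[\Sol_\lambda](\Psi_\lambda(x),y)=\kappa[\Sol](x,y)$. Combine \eqref{eq_product} with \eqref{eq_main}.
\end{proof}

In \cite[Section 1.6]{BV}, the condition number of the exact problem is recommended for inputs very close to the manifold. After the re-embedding it bounds the condition of global minimizers for all inputs, up to a factor that tends to $1$.

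\appendix
\section{Proofs of the technical results}

\subsection{Proofs for Section~\ref{sec_dense}}\label{app_dense}

\begin{proof}[Proof of Proposition~\ref{prop_dense}]
Put $D=64C^2$, $r_0=D\rho$ and $r=\|\eta\|$. The assumption on $\rho$ implies $\rho\le1/D$. Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=x$ and $\gamma'(0)=v$. If $r\le r_0$, then \eqref{eq_hess} gives
\[
\langle H_\eta v,v\rangle\ge1-Cr\ge1+\tfrac r2-\tfrac32Cr_0=1+\tfrac r2-96C^3\rho .
\]

Suppose that $r>r_0$. Put $w=\eta/r$ and $b=x+r_0w$. The point $x$ is also nearest to $b$, so $b$ has distance $r_0$ from $\X$. By density, its distance from $B_1$ is at least $r_0-\rho>0$. Hence $\|b\|\ge1+r_0-\rho$, and in particular $\|x\|\ge1-\rho$. Furthermore,
\[
1+2r_0\langle x,w\rangle+r_0^2\ge\|b\|^2\ge(1+r_0)^2-2\rho(1+r_0).
\]
This gives $\langle x,w\rangle\ge1-1/D-\rho\ge1-2/D$. Therefore $\|w-x\|^2\le4/D$, that is,
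\begin{equation}\label{eq_angle}
\|w-x\|\le\frac1{4C}.
\end{equation}

Consider $f(s)=\frac12\|\gamma(s)\|^2$. We have $f\le\frac12$ and $f(0)\ge\frac12-\rho$. Since $\gamma'\perp\gamma''$, we also have $|f'''|=|\langle\gamma,\gamma'''\rangle|\le C$. For $s>0$, Taylor's theorem yields
\[
f''(0)s^2-\tfrac13Cs^3\le f(s)+f(-s)-2f(0)\le2\rho .
\]
Taking $s=\rho^{1/3}$, we get
\[
1+\langle\gamma''(0),x\rangle=f''(0)\le(2+C)\rho^{1/3}\le\tfrac14 .
\]
With \eqref{eq_angle}, this gives $\langle\gamma''(0),w\rangle\le-\frac12$. Thus $\langle H_\eta v,v\rangle\ge1+r/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec_universal}}\label{app_universal}

\begin{proof}[Proof of Lemma~\ref{lem_steer}]
Call a subset of $G$ \emph{reachable} if the conclusion of the lemma holds for it. Finite unions and finite products of reachable sets are reachable.

As $\dim F\ge3$, any two unit vectors in $F$ have a common perpendicular in $F$. Two turns therefore lead from any direction to any other. Fix a tour without twists that has runs in the directions $\pm f$ for all $f$ in an orthonormal basis of $F$. Its displacement is a translation along $F$. Lengthening these runs adds an arbitrary vector of $F$ to that translation. So bounded sets of translations along $F$ are reachable.

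Next fix a tilt $\Omega$, a unit vector $v\in F$ with $\Omega v=0$, and a bump function $b_0$ with $|b_0|\le\frac12$ and $\int b_0=1$. For $|s|\le1$, consider the tour that turns to the direction $v$, performs the twist with $b=sb_0$, and turns back to $v_0$. The rotations $\exp(s\Omega)$ commute with translations along $v$. The displacement is therefore $\mathrm t_u\exp(s\Omega)\,\mathrm t_{u'}$, with $u,u'\in F$ bounded independently of $s$. It follows that $\{\exp(s\Omega)\mid|s|\le1\}$ is reachable.

Write $f\wedge e=fe^T-ef^T$. Let $e,e'$ be an orthonormal basis of $E_i$, and let $f,f'\in F$ be orthonormal. Both matrices $f\wedge e\pm f'\wedge e'$ are tilts. Hence finitely many tilts $\Omega_1,\dots,\Omega_p$ span a space containing all $f\wedge e$ with $f\in F$ and $e\in E$. For orthonormal $e,e'\in E$ and orthonormal $f,f'\in F$ we have, up to sign,
\[
[f\wedge e,f\wedge e']=e\wedge e',\qquad[f\wedge e,f'\wedge e]=f\wedge f' .
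\]
So these tilts generate the Lie algebra $\mathfrak{so}(N)$. Together with the translations along $F$, they generate the Lie algebra of $G$.

One-parameter subgroups generate a connected Lie group if their generators generate its Lie algebra; this is Chow's theorem \cite{Chow} for left-invariant vector fields. Thus $G$ is generated by the compact, symmetric and reachable set
\[
\Sigma=\{\mathrm t_u\mid u\in F,\ \|u\|\le1\}\cup\{\exp(s\Omega_i)\mid|s|\le1,\ 1\le i\le p\}.
\]
By Baire's theorem some power $\Sigma^l$ has an interior point, and then $\Sigma^{2l}$ is a neighborhood of the identity. Finitely many of its translates cover $K$. Hence $K$ lies in a power of $\Sigma$ and is reachable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_fill}]
Fix a tour without twists that translates the torus once around a rounded square in $F$. Its displacement is the identity. Scale it so that the greatest distance of the square from its starting point is $1$, and let $\ell$ be its duration. Its dilation by a factor $s\ge1$ is called the \emph{loop of size $s$}. This loop has duration $s\ell$, and its control is bounded in $C^2$ independently of $s$.

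\emph{The route.} Let $T_0$ be the constant of Lemma~\ref{lem_steer} for the set of $g\in G$ with $\|g(0)\|\le2\sqrt n$. Put
\[
R=5\sqrt n+T_0+1,\qquad T=(R+1)\ell+T_0 .
\]
Fix $z\in\R^N$ with $\|z\|=2\sqrt n$, and define
\[
(z_j,r_j)=\begin{cases}\bigl(0,\ R-\frac1{1+|j|}\bigr)&\text{for even }j,\\[2pt](z,\ 3\sqrt n)&\text{for odd }j.\end{cases}
\]
Given rotations $O_j\in\mathrm{SO}(N)$, $j\in\Z$, put $g_j=\mathrm t_{z_j}O_j$. On $[jT,(j+1)T]$ the route starts at $g_j$ and does three things.
\begin{enumerate}
\item It performs the loop of size $(r_j^2-n)^{1/2}\in[1,R]$, which we call the $j$th \emph{excursion}.
\item It moves to $g_{j+1}$ by a tour from Lemma~\ref{lem_steer}.
\item It spends the remaining time on loops with sizes in $[1,2]$. This is possible because the remaining time is at least $\ell$.
\end{enumerate}
During the $j$th excursion,
\begin{equation}\label{eq_excursion}
\Phi(t,q)=z_j+O_j(\gamma_j(t)+q),
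\end{equation}
where $\gamma_j(t)\in F$ does not depend on the rotations. The distance of this point from $z_j$ is $(n+\|\gamma_j(t)\|^2)^{1/2}$. It is independent of $q$, and its range is $[\sqrt n,r_j]$.

So $\|\Phi\|<R$ during excursions. During the second and third parts, $\|\Phi\|$ is at most $3\sqrt n+T_0$ and $3\sqrt n+2$, respectively. The control is bounded in $C^2$ on all of $\R$, so the derivatives of $\Phi$ up to order three are bounded. This proves (i) for every choice of the $O_j$.

\emph{The rotations.} Choose the $O_j$ independently according to Haar measure. There are countably many triples $(k,\beta,\mu)$, so it suffices to prove that (ii) holds almost surely for one of them. Put $\rho=|J|^{-\beta}$ and let $|J|$ be large.

Fix a polynomial $p$ and a point $y\in B_R$. Consider the indices $j$ with $J\le j<J+\lceil|J|^\mu\rceil$. Keep the even ones if $\|y\|\ge\sqrt n$, and the odd ones otherwise. At least $|J|^\mu/3$ indices remain. Since $|j|\ge|J|/2$ and $\beta<1$, each of them satisfies
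\[
\sqrt n\le\|y-z_j\|\le r_j+\rho .
\]
Let $t_j$ be the first time in the $j$th excursion at which the torus lies on the sphere about $z_j$ of radius $\min\{\|y-z_j\|,r_j\}$. This time is not random. By \eqref{eq_excursion}, the points $\Phi(t_j,\chi(p(t_j)))$ are independent and uniformly distributed on these spheres. Each is within $2\rho$ of $y$ with probability at least $c\rho^{N-1}$, where $c>0$ depends only on $N$ and $R$. The probability that none of them is within $2\rho$ of $y$ is at most
\begin{equation}\label{eq_prob}
\exp\bigl(-\tfrac c3\,|J|^{\mu-(N-1)\beta}\bigr).
\end{equation}

The polynomials in (ii) form a ball of radius $J^2$ in a space of dimension $kn$, equipped with the supremum norm on $W_J$. This ball has a $\rho$-net with at most $(3J^2/\rho)^{kn}$ elements. Likewise, $B_R$ has a $\rho$-net with at most $(3R/\rho)^N$ elements. Both numbers grow polynomially in $|J|$, so their product with \eqref{eq_prob} is summable over $J$.

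By the Borel--Cantelli lemma, almost surely the following holds for all large $|J|$: the curve belonging to each polynomial of the first net passes within $2\rho$ of each point of the second. Since $\Phi(t,\chi(\cdot))$ is $1$-Lipschitz, (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_injective}]
We use Whitney's general position argument. The perturbations have to be made within the class of motions, so we begin by constructing enough of them.

\emph{Small translations.} Suppose that a motion has constant control $(v,0)$ on an interval $I$. For each $i$, choose a tilt $\Omega_i=A_i-A_i^T$ of the plane $E_i$ with $\Omega_iv=0$. Choose bump functions
\[
b_1',\ b_1,\ b_1'',\ \dots,\ b_n',\ b_n,\ b_n'',\ b_0
\]
of integral $1$, with disjoint supports that lie in the interior of $I$ in this order. For small $s>0$ and small $u_0,\dots,u_n\in F$, replace the control on $I$ by
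\[
\Bigl(v+\sum_{i=0}^nb_iu_i,\quad s\sum_{i=1}^n(b_i'-b_i'')\Omega_i\Bigr).
\]
This is the control of a motion. As $\exp(s\Omega_i)$ commutes with translations along $v$, the displacement over $I$ is multiplied by
\[
\Bigl(\prod_{i=1}^n\exp(s\Omega_i)\,\mathrm t_{u_i}\exp(-s\Omega_i)\Bigr)\mathrm t_{u_0}=\mathrm t_w,\qquad w=u_0+\sum_{i=1}^n\exp(s\Omega_i)u_i .
\]
For $e\in E_i$ we have $\exp(s\Omega_i)A_ie=\cos s\,A_ie-\sin s\,e$. So for fixed small $s>0$, the linear map $(u_0,\dots,u_n)\mapsto w$ is onto $\R^N$. If the motion is kept fixed before $I$, then after $I$ it is translated by $Ow$, where $O$ is the rotational part of the original motion on $I$.

Choosing first $s$ and then the $u_i$ small, we obtain the following. Given an order $l$ and a tolerance, every sufficiently small translation of the part of the motion after $I$ can be produced by a change on $I$ whose $C^l$ norm is below the tolerance. The new control still equals $(v,0)$ on a subinterval of $I$.

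\emph{Nearby times.} Let $I_k=[\alpha_k,\omega_k]$, $k\in\Z$, be the successive runs of the route, and put $K_k=[\alpha_k,\omega_{k+1}]$. On $K_k$ the route consists of two runs and one turn or twist. Let $u=v+v'$ in the case of a turn, and $u=v$ in the case of a twist. The function $\langle g(\alpha_k)^{-1}\Phi(t,q),u\rangle$ is independent of $q$ and strictly increasing in $t\in K_k$. Hence $\Phi$ embeds $K_k\times\T$.

Embeddings of a compact manifold form a $C^1$-open set \cite[Chapter 2]{Hirsch}, and the family $(K_k)$ is locally finite. So there is a continuous function $\varepsilon$ with $0<\varepsilon(t)\le\frac12e^{-|t|}$ and the following property. Any map that is within $\varepsilon(t)$ of $\Phi$ at each $(t,q)$, together with its first derivatives, embeds every $K_k\times\T$ and has norm less than $R$.

\emph{Distant times.} Let $t<t'$, and choose $k$ with $\alpha_{k-1}\le t<\alpha_k$. Either $t$ and $t'$ both lie in $K_{k-1}$, or $t'>\omega_k$. It remains to arrange, for all $k\in\Z$ and all integers $h\ge1$, that
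\begin{equation}\label{eq_pair}
[\alpha_k-h,\alpha_k]\times\T\quad\text{and}\quad[\omega_k,\omega_k+h]\times\T\quad\text{have disjoint images.}
\end{equation}
Enumerate the pairs $(k,h)$ and treat them in steps $l=1,2,\dots$. After finitely many steps, each $I_k$ will still contain an interval on which the control is unchanged.

Let $(k,h)$ be the pair treated in step $l$. The differences between points of the two images in \eqref{eq_pair} form a smooth image of a manifold of dimension $2n+2<N$. This set has measure zero. So there are arbitrarily small vectors $\zeta$ such that translating the second image by $\zeta$ makes it disjoint from the first. Produce this translation by a change in $I_k$, and undo it by a change in some $I_{k'}$ with $\alpha_{k'}>\omega_k+h$. The two images now have a distance $d_l>0$.

The sweep has changed only on a compact time interval. We may therefore make the change, with its derivatives up to order $l+3$, smaller than $2^{-l}\varepsilon(t)$ and smaller than $2^{-l-2}d_i$ for all $i<l$. The sweeps then converge in $C^\infty$ to a map $\Phi^*$ that is within $\varepsilon(t)$ of $\Phi$ up to order three. It satisfies every condition \eqref{eq_pair}, so it is injective. By Lemma~\ref{lem_flat}, each of the sweeps induces a metric of the form $\nu(t)^2dt^2+dq^2$, and this form persists in the limit.
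\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Choose rational numbers $\beta'>\beta$ and $\mu$ with $(N-1)\beta'<\mu<1$, and an integer $k\ge2/(1-\mu)$. Put $L=R\lambda$ and
\[
\X=\lambda\Psi_\lambda(\I)=\widetilde\Psi(L\I)/R\subset B_1 .
\]
We check the hypotheses of Proposition~\ref{prop_dense} for $\X$. All constants below are independent of $\lambda\ge1$.

The derivatives of $\Phi^*$ up to order three are bounded, and $\nu=\|\partial_t\Phi^*\|\ge\frac12$. Hence the derivatives of $\sigma^{-1}$ and of $\Psi$ of orders one to three are bounded. The unit-speed geodesics of $\X$ are the curves $s\mapsto\Psi(\lambda\gamma(s/\lambda))$, where $\gamma$ is a unit-speed geodesic of $\I$. Their second and third derivatives are therefore bounded by a constant $C\ge1$.

By hypothesis, the first coordinate has a regular point on $\I$. So $\I$ contains a smooth arc $s\mapsto(s,\varphi(s))$, defined near some $s_0\ne0$. Put $J=\lfloor Ls_0/T\rfloor$. Then $|J|$ is comparable to $\lambda$ for large $\lambda$, and so is $|t|$ for all $t\in W_J$. Since $|\nu(t)-1|\le e^{-|t|}$, there is a constant $\sigma_0$ with
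\[
\sigma(t)=t+\sigma_0+O(e^{-|t|})
\]
on the half-line containing $s_0$. For large $\lambda$ and $t\in W_J$, the set $\widetilde\Psi(L\I)$ thus contains the point
\[
\Phi^*(t,\chi(h(t))),\qquad\text{where }h(t)=L\,\Lambda\varphi(\sigma(t)/L).
\]
Let $p$ be the Taylor polynomial of degree $k-1$ at $JT$ of the function $t\mapsto L\,\Lambda\varphi((t+\sigma_0)/L)$. The $k$th derivative of this function is $O(L^{1-k})$, and $W_J$ has length $O(L^\mu)$. On $W_J$ we obtain
\[
\|h-p\|=O(L^{1-k(1-\mu)})+O(e^{-|t|})=O(1/\lambda).
\]
In particular $\|p\|=O(\lambda)$ on $W_J$, which is at most $J^2$ for large $\lambda$. Also $\|\Phi^*-\Phi\|=O(1/\lambda)$ on $W_J\times\T$. Lemma~\ref{lem_fill}(ii), applied with $\beta'$, now shows that $\X$ is $\rho$-dense in $B_1$ with $\rho=O(\lambda^{-\beta'})$.

For large $\lambda$ we have $\rho\le(4C+8)^{-3}$ and $96C^3\rho\le\lambda^{-\beta}<1$. Let $x\in\Psi_\lambda(\I)$ be nearest to $a$. Then $\lambda x\in\X$ is nearest to $\lambda a$, with the same Hessian. Proposition~\ref{prop_dense} gives
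\[
H_{a-x}\succeq1-\lambda^{-\beta}+\tfrac\lambda2\|a-x\|,
\]
which is \eqref{eq_main}. Hence $1\le\kappa^\star(\Psi_\lambda(\I))\le(1-\lambda^{-\beta})^{-1}$. Finally, a connected submanifold on which the first coordinate is locally constant lies in a hyperplane. So $\Psi$ is universal.
\end{proof}

\subsection{Proofs for Section~\ref{sec_lower}}\label{app_lower}
We use the cylinder theorem, which combines the nullity estimate of Chern and Kuiper \cite{CK} with a theorem of Hartman \cite{Hartman}. \emph{If $N<2n$, then every smooth isometric immersion $\R^n\to\R^N$ has the form $(y,z)\mapsto(\psi(y),z)$ with $z\in\R^{2n-N}$, after an orthogonal transformation of $\R^n$ and an isometry of $\R^N$.}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
By the cylinder theorem, we may assume that the last coordinate of $\Psi(x)$ equals the last coordinate of $x$. The same then holds for every $\Psi_\lambda$. Let $\I$ be the curve
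\[
\theta\mapsto\bigl(\cos\theta,\ \sin\theta,\ \cos3\theta,\ \dots,\ \cos(n-1)\theta,\ -(1-\cos\theta)^2\bigr),
\]
where the middle entries are absent if $n=3$. The first two coordinates show that it is embedded and that its curvature never vanishes. Its coordinates and the constant function are linearly independent, so it lies in no hyperplane.

Let $\X=\Psi_\lambda(\I)$, let $x\in\X$ be the point with $\theta=0$, and let $w$ be the last standard basis vector of $\R^N$. The height $\langle\cdot,w\rangle$ attains its maximum on $\X$ only at $x$, and its second derivative vanishes there. So $w$ is normal at $x$ and $S_w=0$.

Let $\xi$ be the curvature vector of $\X$ at $x$. Since $\Psi_\lambda$ is isometric, the component of $\xi$ in the range of $\mathrm D\Psi_\lambda$ is the image of the curvature vector of $\I$. Hence $\xi\ne0$. For $0<\delta<1$ and $h\ge0$, put
\[
a_h=x+(1-\delta)\frac{\xi}{\|\xi\|^2}+hw .
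\]
Then $H_{a_h-x}=\delta$ for all $h$. For $y\in\X$,
\[
\|y-a_h\|^2-\|x-a_h\|^2=\bigl(\|y-a_0\|^2-\|x-a_0\|^2\bigr)+2h\langle x-y,w\rangle .
\]
The term in parentheses is bounded on $\X$, and it is nonnegative on an open neighborhood $U$ of $x$ because $\delta>0$. The factor $\langle x-y,w\rangle$ is nonnegative, and it has a positive lower bound on $\X\setminus U$. So $x$ is nearest to $a_h$ for large $h$. Thus $\kappa^\star(\X)\ge1/\delta$ for every $\delta\in(0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_otsuki}]
Let $v$ minimize $\|\SFF(v,v)\|$ over the unit tangent vectors at $x$, and put $\xi=\SFF(v,v)$. By \eqref{eq_hess} it suffices to show $\|\xi\|^2\le K$, and we may assume $\xi\ne0$.

The codimension is less than $m$, so there is a unit tangent vector $u$ with $\SFF(v,u)=0$. The first-order condition at $v$ reads $\langle\SFF(v,u),\xi\rangle=\|\xi\|^2\langle v,u\rangle$. Hence $u\perp v$. The unit vector $v_\theta=\cos\theta\,v+\sin\theta\,u$ satisfies
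\[
\SFF(v_\theta,v_\theta)=\xi+\sin^2\theta\,\bigl(\SFF(u,u)-\xi\bigr).
\]
Minimality at $\theta=0$ gives $\langle\SFF(u,u),\xi\rangle\ge\|\xi\|^2$. By the Gauss equation, the left-hand side is the sectional curvature of the plane spanned by $u$ and $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_reach}]
A compact submanifold contains no straight line, so $c>0$. Let the maximum $c$ be attained by $v$ at the point $x$. For $0<r<\tau$ put $\eta=r\,\SFF(v,v)/c$. Then $x$ is nearest to $x+\eta$, and so
\[
1/\kappa^\star(\I)\le\langle H_\eta v,v\rangle=1-cr .
\]
Letting $r\to\tau$ proves the first claim. For orthonormal tangent vectors $u,u'$, polarization gives $\|\SFF(u,u')\|\le c$. The Gauss equation then yields
\[
|K|=\bigl|\langle\SFF(u,u),\SFF(u',u')\rangle-\|\SFF(u,u')\|^2\bigr|\le2c^2 .\qedhere
\]
\end{proof}

\end{document}
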